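# A Boundary Criterion for Difference-of-Convex Decompositions with Subanalytic Data

Claude

*Autonomous unpublished manuscript*

**Abstract** Convergence theorems for the Difference-of-Convex algorithm with subanalytic data concern objectives that are continuous on a closed domain and are given as differences of convex functions. We ask which continuous subanalytic functions have such a representation up to the boundary, where they need not be Lipschitz. We answer this for subanalytic convex bodies that are polyhedral near every non-extreme point. These include polytopes, balls, their intersections, and all planar subanalytic convex bodies. On such a body, a continuous subanalytic function is a difference of two continuous convex functions if and only if its differential at the midpoint of a segment in the body, applied to that segment, tends to zero uniformly with the length of the segment. The components can then be chosen subanalytic. We make the criterion explicit for balls and polytopes. Finally, we show that it is not sufficient on a certain body in dimension three, on the product of a three-dimensional ball and an interval, or for a logarithmic function on a triangle.

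**Keywords** Difference-of-Convex programming · Difference-of-Convex decomposition · Subanalyticity · Łojasiewicz inequality · Trust region

**Mathematics Subject Classification** 90C26 · 26B25 · 32B20

## 1 Introduction

Difference-of-Convex (DC) programming minimizes a function $f=g-h$ with $g,h$ convex, and the DC algorithm (DCA) does so by linearizing $h$ at each step [1]. Le Thi, Huynh and Pham Dinh [2] proved that bounded DCA sequences converge when $f$ is subanalytic and continuous on its closed domain, under smoothness and strong convexity assumptions on the components. Their applications have two kinds of domain, balls and polyhedra. Liu, Pong and Takeda [3] later removed the smoothness assumption on the concave part for a proximal variant.

These works take the decomposition as given. The purpose of this paper is to determine which continuous subanalytic functions on a closed convex domain have one. A DC function is locally Lipschitz in the interior, but it need not be Lipschitz at the boundary, and the shape of the boundary matters. Consider $\|x-a\|^q$ with $0<q<1$ rational and $a$ a boundary point of a planar domain. On a square, it is a difference of continuous convex functions exactly when $a$ is a vertex. On a disk, this happens exactly when $q>1/2$.

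For a function $f$ on a convex body $C$, define
$$\omega_f(t):=\sup\{|\langle\nabla f(x),\xi\rangle| : x\pm\xi\in C,\ \|\xi\|\le t\}, \tag{1}$$
where $x$ runs over the interior points at which $f$ is differentiable. If $f$ is a difference of continuous convex functions, then $\omega_f(t)\to0$ as $t\to0$. Our main result, Theorem 3.2, proves the converse, with subanalytic components, when $f$ and $C$ are subanalytic, $f$ is continuous, and

**(P)** $C$ coincides with a polyhedron in a neighborhood of each of its non-extreme points.

Property (P) holds for every planar convex body, and for every intersection of a polyhedron with a strictly convex body. It thus covers polytopes, trust regions, and intersections of ellipsoids with linear constraints. Neither (P) nor the subanalyticity of $f$ can be dropped.

Hartman [4] showed that being DC is a local property and is stable under composition; see the survey [5], and [6] for extension from a convex set. Piecewise functions with Lipschitz-gradient pieces are DC [7], and definable Lipschitz functions have the weaker property of directed subdifferentiability [8]. These results do not give a first-order test at non-Lipschitz boundary points.

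Our proof covers $C$ by variants of Macbeath regions [9], decomposes $f$ on each, and joins the decompositions by a supremum. The local step needs a decomposition of Lipschitz subanalytic functions that is uniform in parameters. We know of no published reference for this auxiliary result and prove it in full. It uses the Lipschitz cells of Kurdyka and Parusiński [10], derivative bounds in the manner of Kurdyka and Pawłucki [11], and a boundedness argument familiar from the Yomdin–Gromov lemma [12].

The paper is organized as follows. Section 2 collects the tools. Section 3 proves the criterion. Section 4 treats balls and polytopes and gives the counterexamples.

## 2 Preliminaries

A *convex body* is a compact convex subset of $\mathbb R^n$ with nonempty interior, and $B$ is the closed unit ball. For a matrix $M$, put $|M|:=(M^TM)^{1/2}$. Operator monotonicity of the square root [13] gives, for symmetric $S$ and $A\succeq0$,
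$$\|S\xi\|\le\|A\xi\|\ \ \forall\xi\quad\Longrightarrow\quad -A\preceq S\preceq A. \tag{2}$$

*Definable* means globally subanalytic. For bounded sets, this is the same as subanalytic. Everything below also holds if "definable" and "subanalytic" are read as "semialgebraic". A property holds *generically* if it holds outside a nowhere dense definable set.

Data may depend definably on a parameter. In that case "bounded" and "Lipschitz" are meant uniformly in the parameter, and "generically" is meant for each value of it. We write $a\lesssim b$ if $a\le Kb$ for a constant $K$ independent of the point and the parameter.

We use cell decomposition, generic smoothness and definable choice [14], together with the following facts.

**(F1)** If $v$ is a bounded definable family of functions on a fixed box $Q$, then $\int_Q\|\nabla v\|$ is bounded. Indeed, the number of monotonicity intervals of $v$ on coordinate lines is bounded [14].

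**(F2)** A nowhere dense definable set lies in finitely many graphs $x_i=\theta((x_j)_{j\neq i})$, with $\theta$ definable and Lipschitz on $\mathbb R^{n-1}$.

To see this, cut the $(n-1)$-dimensional part into graphs of functions with bounded gradient. By [10], their domains split, uniformly in parameters, into finitely many sets on which the inner and Euclidean distances are comparable. The functions are Lipschitz on these sets and extend by McShane's formula. The lower-dimensional part is handled by projection and induction on $n$.

**(F3)** If $v$ is bounded and definable, then $\|\nabla v\|\lesssim1/\operatorname{dist}(\cdot,Z)$ for some nonempty, closed, nowhere dense definable set $Z$.

Take $Z$ so that, off $Z$, $v$ is $C^2$ and the signs of $\partial_iv$ and $\partial_i^2v$ are locally constant. Then $|\partial_iv|$ is at least $|\partial_iv(x)|$ on one of the two segments of length $\operatorname{dist}(x,Z)$ issuing from $x$ in the directions $\pm e_i$.

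**(F4)** (Łojasiewicz inequality [14]) If $\omega\ge0$ is bounded and definable on a bounded interval $]0,T]$ and $\omega(0+)=0$, then $\omega(t)\le Kt^\beta$ for some $K$ and some rational $\beta\in\,]0,1[$.

**(F5)** A finite lower semicontinuous convex function on $C$ is continuous at each point near which $C$ is polyhedral [15, Theorem 10.2].

## 3 DC Decompositions with Subanalytic Data

### Lipschitz Families

Let $\mathcal C_n$ be the cone of definable, convex, Lipschitz functions on $\mathbb R^n$. In this part, all data may depend on a parameter.

**Theorem 3.1**

*(a) Every definable Lipschitz function on $\mathbb R^n$ belongs to $\mathcal C_n-\mathcal C_n$.*

*(b) For every bounded definable map $U:\mathbb R^n\to\mathbb R^N$, there is $h\in\mathcal C_n$ with $|DU|\preceq\nabla^2h$ generically.*

The proof is by induction on $n$, and Lemmas 3.1–3.5 assume the theorem in dimension $n-1$. We write $x=(x',z)$ and regard functions of $x'$ as functions on $\mathbb R^n$. A *section* of a set $E$ is a definable function of $x'$ whose graph lies in $E$.

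**Lemma 3.1** *If $F$ is definable and Lipschitz, and $\nabla^2F\succeq0$ generically, then $F+k\in\mathcal C_n$ for some $k\in\mathcal C_n$.*

*Proof* Let $L$ be a Lipschitz constant of $F$. Cover the exceptional set by graphs as in (F2). For one such graph, put $y=z-\theta(x')$. By induction, $y=a-b$ with $a,b\in\mathcal C_n$. Let $k$ be the sum, over all the graphs, of the functions $2L\max(a,b)=L(a+b+|y|)$.

Outside a definable set $W$ of dimension at most $n-2$, at each point $x$ of a graph, both $\theta$ and $F(\cdot,\theta(\cdot))$ are differentiable. Write $\xi=\tau+\mu e_n$, with $\tau$ tangent to the graph and $\mu=\langle\nabla y,\xi\rangle$. The directional derivative $F'(x;\cdot)$ is $L$-Lipschitz, and it is linear on the tangent space. Hence
$$F'(x;\xi)+F'(x;-\xi)\ge-2L|\mu|,\qquad k'(x;\xi)+k'(x;-\xi)\ge2L|\mu|.$$
So $F+k$ is convex on each line that misses $W$ and meets the graphs in finitely many points. Such lines are dense, and $F+k$ is continuous. □

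**Lemma 3.2** *If $u$ is bounded and definable on $\mathbb R$, there is $\Psi\in\mathcal C_1$ with $\Psi''\ge|u'|$ generically.*

*Proof* Assume $|u|\le1$. Split $\mathbb R$ into boundedly many intervals on which $u$ is $C^2$ and monotone and $w=|u'|$ is monotone. Consider one on which $w\not\equiv0$. After a reflection, $w$ is nonincreasing, so the left endpoint is finite. Translate it to $0$. Then $tw(t)\le2$. Split further into intervals $]a,b[$ on which $t^{3/2}w(t)$ is monotone.

- If it is nondecreasing, put $p(t)=2t\,|u(t)-u(a+)|$. Then $p''=4w+2tw'\ge w$.
- If it is nonincreasing, then $w(t)\le2a^{1/2}t^{-3/2}$. Put $p(t)=-8\sqrt{at}$, so that $p''\ge w$.

In both cases $|p'|\le8$. Extend each $p$ by its tangent lines at the finite endpoints, and add the results. □

**Lemma 3.3** *Let $F$ be definable and Lipschitz, and let $U$ be bounded and definable. Suppose that, on a definable set $E$,*
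$$\sigma:=\partial_z^2F>0,\qquad\|\nabla\partial_zF\|+\|\partial_zU\|\lesssim\sigma.$$
*Then there are $k\in\mathcal C_{n-1}$ and $K>0$ with $|DU|\preceq K(\nabla^2F+\nabla^2k)$ generically on $E$.*

*Proof* We may assume that $E$ is open and the data are smooth on $E$. Put $s=\partial_zF$. For each component $v$ of $(\nabla F,U)$, define
$$R_v=\nabla_{x'}v-(\partial_zv/\sigma)\nabla_{x'}s.$$
For any section $\zeta$ of $E$, the chain rule gives, generically,
$$R_v(x',\zeta(x'))=\nabla[v(\cdot,\zeta)]-(\partial_zv/\sigma)\,\nabla[s(\cdot,\zeta)], \tag{3}$$
and $\partial_zv/\sigma$ is bounded.

The set $\{R_v(x',z):(x',z)\in E\}$ is bounded for generic $x'$. Otherwise, over some box, there would be a definable family of sections $\zeta_\mu$, $\mu>0$, along which $\|R_v\|\ge\mu$. This contradicts (3) and (F1).

Choose, definably in $x'$, a basis of the span of this set among its elements, with at least half the supremal volume. By Cramer's rule, every element is a combination of the basis with coefficients in $[-2,2]$. Apply (3) to the sections that select the basis. We obtain a bounded definable map $V$ on $\mathbb R^{n-1}$ such that, generically on $E$,
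$$\sum_v\langle R_v(x),\xi'\rangle^2\le\|A\xi'\|^2,\qquad A:=|DV(x')|. \tag{4}$$

Put $l(\xi)=\langle\nabla s,\xi\rangle/\sigma$. Then
$$\langle\nabla^2F\,\xi,\xi\rangle=\sigma l(\xi)^2+\langle S\xi',\xi'\rangle,\qquad DU\,\xi=l(\xi)\,\partial_zU+R\xi'.$$
Here the Schur complement $S$ is symmetric, and the rows of $S$ and $R$ are among the $R_v$. By (2) and (4), $S\succeq-A$.

The map $T\xi=(\xi',l(\xi))$ has a bounded inverse. With $G=\operatorname{diag}(A,\sigma)$, we have $\|DU\xi\|\lesssim\|GT\xi\|$. Applying (2) to $T^{-T}|DU|T^{-1}$ gives $|DU|\preceq KT^TGT$. Finally,
$$\langle T^TGT\xi,\xi\rangle\le\langle\nabla^2F\,\xi,\xi\rangle+2\langle A\xi',\xi'\rangle,$$
and by induction $2A\preceq\nabla^2k$ for some $k\in\mathcal C_{n-1}$. □

**Lemma 3.4** *Let $n\ge2$, and let $v(x',y)$ be bounded and definable for $y>0$. There are $K\ge1$ and a nonempty, closed, nowhere dense definable set $Z'\subset\mathbb R^{n-1}$ such that, with $d=\operatorname{dist}(\cdot,Z')$,*
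$$\|\nabla_{x'}v\|\le2|\partial_yv|+K/d\quad\text{generically on }\{0<y<d/K\}.$$

*Proof* Let $E$ be the open set where $v$ is $C^1$ and $\|\nabla_{x'}v\|>2|\partial_yv|$. On $E$, put $m=\min(\|\nabla_{x'}v\|,1/y)$. For a section $\eta$ of $E$, generically,
$$\|\nabla\eta\|\le1\quad\Longrightarrow\quad m(x',\eta)\le2\|\nabla[v(\cdot,\eta)]\|. \tag{5}$$

The function $\bar m(x')=\sup_ym(x',y)$ is generically finite on the projection of $E$. Otherwise, over some box, choose sections $\eta_\mu$ along which $m\ge\mu$. Then $0<\mu\eta_\mu\le1$, so (F1) shows that $\|\nabla\eta_\mu\|\le1$ on at least half of the box for large $\mu$. Now (5) contradicts (F1).

Choose a section $\eta$ with $m(\cdot,\eta)\ge\bar m/2$. Choose $Z'$ so that (F3) holds for $v(\cdot,\eta)$, extended by zero, and so that each component of the complement of $Z'$ either misses the projection of $E$ or is of one of two kinds.

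- On it, $\eta$ is $C^1$ and $\|\nabla\eta\|\le1$. Then $\bar m\lesssim1/d$ by (5).
- On it, $\eta$ is $C^1$ and $\|\nabla\eta\|>1$. Then $\eta\ge d$. Indeed, if $\eta(x')<d(x')$, the function $\eta+\|\cdot-x'\|$ has a local minimizer in the component, where $\|\nabla\eta\|\le1$. Hence $\bar m\le2/d$.

Thus $m\le K/d$ generically on $E$, which proves the claim. □

The conclusion of Lemma 3.4 persists if $Z'$ or $K$ is enlarged.

**Lemma 3.5** *Let $n\ge2$. If $u$ is bounded and definable, there is $h\in\mathcal C_n$ with $\|\nabla u\|\le\Delta h$ generically.*

*Proof* By (F2), (F3) and symmetry, it suffices to obtain the inequality on a set
$$E=\{y>0,\ \|\nabla u\|\le K/y\},\qquad y=z-\theta(x'),$$
with $\theta$ definable and Lipschitz. In the coordinates $(x',y)$, we have $\partial_y=\partial_z$, and norms of gradients change only by bounded factors.

Lemma 3.2, with $x'$ as an additional parameter, gives $\Psi(x',y)$ convex in $y$ with $\Psi_{yy}\ge|u_y|$. After adding an affine function of $y$, we have $\Psi(x',0)=0$ and $0\le\Psi_y\le M$.

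Apply Lemma 3.4 to $u$, $\Psi/y$ and $\Psi_y$, with common $Z'$ and $K$, and put $\kappa=1/K$. Enlarge $Z'$ so that $\Psi$ is continuous where $d>0$. This is possible because, over a generic $x'$, $\Psi$ is continuous at all but finitely many points, and it is uniformly Lipschitz in $y$.

On $\Omega=\{0<y<\kappa d\}$, put $\tilde\Psi=\Psi+y^2/d$. Since $y|\partial_y(\Psi/y)|\le M$ and $\tilde\Psi_{yy}=\Psi_{yy}+2/d$, we have generically on $\Omega$
$$0\le\tilde\Psi\le(M+1)y,\qquad\|\nabla\tilde\Psi\|\lesssim1,\qquad\|\nabla\tilde\Psi_y\|+\|\nabla u\|\lesssim\tilde\Psi_{yy}. \tag{6}$$

Let $N=(M+1)\max(2y-\kappa d,0)$. By induction, $y$ and $d$ belong to $\mathcal C_n-\mathcal C_n$, and hence so does $N$. Put $F=\max(\tilde\Psi,N)$ on $\Omega$ and $F=N$ elsewhere. By (6), $F$ is continuous with generically bounded gradient, so it is Lipschitz.

Near a generic point, $F$ equals $N$ or $\tilde\Psi$. Where it equals $\tilde\Psi$, Lemma 3.3 applies with $U=0$. Together with Lemma 3.1, this gives $k\in\mathcal C_n$ such that $h_1=F+k\in\mathcal C_n$. For $0<y<\kappa d/2$, we have $F=\tilde\Psi$, and so $\|\nabla u\|\lesssim\partial_z^2h_1\le\Delta h_1$.

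On the rest of $E$, $\|\nabla u\|\lesssim1/(y+d)$. Take $k_1\in\mathcal C_n$ with $k_1\pm y$ and $k_1\pm d$ convex. Then $h_2=\sqrt{y^2+d^2}+2k_1$ is a supremum of convex functions and lies in $\mathcal C_n$. Generically,
$$\Delta h_2\ge\|y\nabla d-d\nabla y\|^2\,(y^2+d^2)^{-3/2}.$$
The vector $y\nabla d-d\nabla y$ has last coordinate $-d$, and its norm is at least $y-d\|\nabla y\|$. Hence $1/(y+d)\lesssim\Delta h_2$, and a multiple of $h_1+h_2$ works. □

*Proof of Theorem 3.1* For $n=1$, (b) follows from Lemma 3.2. For $n\ge2$, Lemma 3.5 gives $h_0\in\mathcal C_n$ with $\|DU\|\le\Delta h_0$. On the set where $\partial_i^2h_0$ is positive and is the largest diagonal entry of $\nabla^2h_0$, apply Lemma 3.3 with $F=h_0$ and $z=x_i$. Summing over $i$ gives (b).

For (a), apply (b) to $U=\nabla f$, and then Lemma 3.1 to $f+h$. □

### Geometry of the Domain

Let $C$ be a subanalytic convex body with property (P), scaled so that $\operatorname{diam}C\le1$. Let $\Sigma$ be its set of extreme points, and put $r=\operatorname{dist}(\cdot,\Sigma)$. Let $\rho$ be the least concave majorant of $r$ on $C$. It is definable by Carathéodory's theorem.

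**Lemma 3.6** *The set $\Sigma$ is closed. The body $C$ has finitely many facets, with inequalities $\lambda_j\ge0$, $j=1,\dots,m$, where $m\ge0$ and $a_j:=\nabla\lambda_j$ is a unit vector. It coincides with $P:=\{\lambda_j\ge0\ \forall j\}$ near each point of $C\setminus\Sigma$. Moreover, there are $K_0\ge1$ and a rational $\alpha\in\,]0,1[$ such that $r\le\rho\le K_0r^\alpha$ and*
$$x\in C,\quad0\le t\le1,\quad x\pm\xi\in C+tB\quad\Longrightarrow\quad\|\xi\|\le K_0(r(x)+t)^\alpha. \tag{7}$$

*Proof* Near a non-extreme point, $C$ coincides with a polyhedral cone containing a line. So no nearby point is extreme, and $C$ is locally cut out by its facets. The facet normals form a countable definable set, which must be finite.

By compactness and extremality, $\sup\{\|\xi\|:e\in\Sigma,\ e\pm\xi\in C+sB\}$ tends to $0$ with $s$. Applying (F4), with $s=r(x)+t$, gives (7).

Each value $\rho(x)$ equals $\sum_{i=0}^n\mu_ir(x_i)$ for some convex combination $x=\sum\mu_ix_i$. As $x\to e\in\Sigma$, every limit of these combinations is concentrated at $e$, so $\rho(x)\to0$. Apply (F4) to $\sup\{\rho(x):r(x)\le s\}$. □

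For a unit vector $u$, let $\ell_u(x)=\max_{y\in C}\langle u,y-x\rangle$ be the distance from $x\in C$ to the supporting hyperplane with normal $u$. Given $c\in\operatorname{int}C$ and $t_c>0$, define
$$\|\xi\|_c:=\max_{\|u\|=1}\frac{|\langle u,\xi\rangle|}{\ell_u(c)+t_c}. \tag{8}$$
Then $\|\xi\|_c\le\|\xi\|/t_c$, and $\|\xi\|_c\le1$ if and only if $c\pm\xi\in C+t_cB$.

The next lemma constructs a bounded convex function that rises by a definite amount across each ball of these norms. It will absorb the mismatch between local decompositions.

**Lemma 3.7** *Let $\beta\in\,]0,1]$ be rational, and put $w_c=r(c)^{\alpha\beta}$. There is a bounded, convex, definable function $\Phi$ on $\operatorname{int}C$ that tends to $0$ at $\Sigma$. There are also numbers $t_c>0$, matrices $A_c$ and affine functions $\tau_c$, definable in $c\in\operatorname{int}C$, such that:*

*(a) $K_0t_c^\alpha\le r(c)/2$;*

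*(b) $\|A_c\xi\|_\infty\le\|\xi\|_c\le\|A_c\xi\|_1$;*

*(c) $\tau_c\le\Phi$, $\tau_c(c)=\Phi(c)$, and $w_c\lesssim\Phi(x)-\tau_c(x)$ whenever $\|x-c\|_c\ge1/4$.*

*Proof* Put $\gamma=\alpha^3\beta/n$, so that $n\gamma<1$. Fix $\kappa>0$ with $K_0(2\kappa K_0)^{1/\alpha}\le1/2$. For $s\in\,]0,2]$, put
$$t(s)=(\kappa s)^{1/\alpha^2},\qquad T_s(\rho)=(1-\gamma)s^\gamma+\gamma s^{\gamma-1}\rho.$$
Thus $T_s$ is the tangent to $\rho^\gamma$ at $s$. By homogeneity, there is $\varepsilon>0$ such that $T_s(\rho)\ge(1+\varepsilon)\rho^\gamma$ whenever $s\notin[\rho/2,2\rho]$.

Fix $\Lambda>2/\varepsilon$. With $\mathbf u=(u_1,\dots,u_n)$ ranging over bases of unit vectors, define
$$\Phi(x)=\sup_{s,\mathbf u}\left\{-\left(\frac{\prod_i(\ell_{u_i}(x)+t(s))}{|\det\mathbf u|}\right)^{\gamma}-\Lambda T_s(\rho(x))\right\}. \tag{9}$$
Each term is convex in $x$, because $n\gamma<1$ and $\rho$ is concave.

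Take $s=\rho(x)$ and an orthonormal basis with $\ell_{u_1}(x)\le r(x)$. The product is then at most $2^n\rho(x)$. Hence
$$-(\Lambda+2)\rho^\gamma\le\Phi\le0,$$
and $\Phi$ tends to $0$ at $\Sigma$. By the choice of $\Lambda$, the supremum at $x=c$ can be restricted to $s\in[\rho(c)/2,2\rho(c)]$, so it is attained.

Choose a maximizer $(s,\mathbf u)$ definably, and put $t_c=t(s)$. The bounds $r\le\rho\le K_0r^\alpha$ give (a), and also
$$t_c^{n\gamma}\ge(\kappa r(c)/2)^{\alpha\beta}. \tag{10}$$

Let $A_c$ have rows $u_i/(\ell_{u_i}(c)+t_c)$. These rows maximize the absolute determinant among the vectors $u/(\ell_u(c)+t_c)$. By Cramer's rule, each such vector is a combination of the rows with coefficients in $[-1,1]$. This gives (b).

In the variable $\zeta=A_c(x-c)$, the first summand of the maximizing term in (9) equals $b_c\,q(\zeta)$, where
$$q(\zeta)=-\prod_i(1-\zeta_i)^\gamma,\qquad b_c\ge t_c^{n\gamma}.$$
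The function $q$ is convex, and $\nabla^2q(0)=\gamma I-\gamma^2\mathbf 1\mathbf 1^T\succ0$. So $q$ exceeds its tangent at $0$ by a fixed positive amount wherever $\|\zeta\|_1\ge1/4$.

Define $\tau_c$ by replacing, in the maximizing term, $q$ by this tangent and $\rho$ by a definably chosen affine majorant touching it at $c$. Then (c) follows from (b) and (10). □

**Lemma 3.8** *Let $f$ be continuous and subanalytic on $C$, with $\omega_f(t)\lesssim t^\beta$. With the data of Lemma 3.7, put $Q_c=\{x\in C:\|x-c\|_c\le1/4\}$. Then*
$$r(x)\lesssim r(c)^\alpha\quad\text{and}\quad r(c)\lesssim r(x)^\alpha\qquad(x\in Q_c). \tag{11}$$
*Moreover, there are a constant $K_1>0$ and a definable family $h_c:Q_c\to\mathbb R$ such that $h_c$ and $f+h_c$ are convex, $h_c(c)=0$, and $|h_c|\le K_1w_c$.*

*Proof* Write $t=t_c$.

*Step 1: the region avoids $\Sigma$.* By (7) and Lemma 3.7(a),
$$\|\xi\|\lesssim r(c)^\alpha\|\xi\|_c. \tag{12}$$
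Let $x=c+\xi\in C$ with $\|\xi\|_c\le1/2$. Then (12) gives the first bound in (11). Also $x\pm\xi\in C+tB$, so (7) gives
$$r(c)-r(x)\le\|\xi\|\le K_0r(x)^\alpha+r(c)/2.$$
This is the second bound. In particular, $x\notin\Sigma$.

By Lemma 3.6, the points of $C$ form a nonempty, relatively open and closed subset of the convex set $P\cap\{\|\cdot-c\|_c\le1/2\}$. This convex set therefore lies in $C$. Consequently, for $x\in Q_c$,
$$\|\zeta\|_c\le1/4\ \text{ and }\ |\langle a_j,\zeta\rangle|\le\lambda_j(x)\ \ \forall j\quad\Longrightarrow\quad x\pm\zeta\in C. \tag{13}$$
Since $\lambda_j=\ell_{-a_j}$, (8) also gives, for $x\in Q_c$,
$$|\langle a_j,\xi\rangle|\le(\lambda_j(c)+t)\|\xi\|_c\le2(\lambda_j(x)+t)\|\xi\|_c. \tag{14}$$

*Step 2: a gradient estimate.* Let $f$ be differentiable at $x\in Q_c\cap\operatorname{int}C$, and put $p=\nabla f(x)$. Order the slacks so that $\lambda_1(x)\le\dots\le\lambda_m(x)$, and let $k$ be the number of those that are at most $t$. Let $\pi_j$ be the orthogonal projection onto $\{a_1,\dots,a_j\}^\perp$, with $\pi_0=I$. Decompose
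$$\xi=\xi_1+\dots+\xi_k+\eta,\qquad\xi_j=(\pi_{j-1}-\pi_j)\xi,\qquad\eta=\pi_k\xi.$$
The $a_i$ come from a fixed finite set, so
$$\|\xi_j\|\le\|\xi-\pi_j\xi\|\lesssim\max_{i\le j}|\langle a_i,\xi\rangle|. \tag{15}$$

If $\xi_j\ne0$, the vector $\zeta=\lambda_j(x)\xi_j/(4\|\xi_j\|)$ is orthogonal to $a_1,\dots,a_{j-1}$ and satisfies the hypothesis of (13). Therefore
$$|\langle p,\xi_j\rangle|\lesssim\lambda_j(x)^{\beta-1}\|\xi_j\|\lesssim\sum_{i\le j}\lambda_i(x)^{\beta-1}|\langle a_i,\xi\rangle|. \tag{16}$$

By (14) and (15), $\|\xi-\eta\|_c\le\|\xi-\eta\|/t\lesssim\|\xi\|_c$. If $\eta\neq0$, the vector $\zeta=\eta/(4\|\eta\|_c)$ is orthogonal to $a_1,\dots,a_k$, and by (14) it too satisfies the hypothesis of (13). With (12), this gives $|\langle p,\eta\rangle|\lesssim w_c\|\xi\|_c$.

Add these estimates and integrate along generic segments, on which each $\lambda_j$ is monotone. By continuity, for all $x,y\in Q_c$,
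$$|f(x)-f(y)|\lesssim w_c\|x-y\|_c+\sum_j|\lambda_j(x)^\beta-\lambda_j(y)^\beta|. \tag{17}$$

*Step 3: the decomposition.* Put
$$\varphi_c(x)=\big(w_cA_c(x-c),\ \lambda_1(x)^\beta,\dots,\lambda_m(x)^\beta\big)\in\mathbb R^{n+m}.$$
By (17) and Lemma 3.7(b), for a large constant $K$ the Lipschitz definable family
$$F_c(v)=\min_{y\in Q_c}\{f(y)+K\|v-\varphi_c(y)\|\}$$
satisfies $F_c\circ\varphi_c=f$ on $Q_c$. Theorem 3.1 gives $F_c=G_c-H_c$, with $G_c,H_c$ convex, definable in $c$, and $L$-Lipschitz for a single $L$.

Subtracting $L\sum_jv_{n+j}$ makes both $G_c$ and $H_c$ nonincreasing in the last $m$ variables. Since each $\lambda_j^\beta$ is concave, the function
$$h_c=H_c\circ\varphi_c-L\sum_j\lambda_j^\beta+\text{const}$$
is convex on $Q_c$, and so is $f+h_c$. (This is the usual composition argument for DC functions [4].) Choose the constant so that $h_c(c)=0$. By (12), $\|\varphi_c(x)-\varphi_c(c)\|\lesssim w_c$ on $Q_c$, and hence $|h_c|\lesssim w_c$. □

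### The Criterion

**Theorem 3.2** *Let $C$ be a subanalytic convex body with property (P), and let $f:C\to\mathbb R$ be continuous and subanalytic. The following are equivalent:*

*(i) $f$ is a difference of two continuous convex functions on $C$;*

*(ii) $\omega_f(t)\to0$ as $t\to0$;*

*(iii) $\omega_f(t)\le Kt^\beta$ for some $K$ and some rational $\beta\in\,]0,1]$;*

*(iv) $f$ is a difference of two continuous, strongly convex, subanalytic functions on $C$.*

*Proof* Clearly (iv) implies (i). If $g$ is convex and $x\pm\xi\in C$, then
$$g(x)-g(x-\xi)\le g'(x;\xi)\le g(x+\xi)-g(x).$$
So (i) implies (ii), by uniform continuity. Since $\omega_f(\mu t)\le\mu\omega_f(t)$ for $\mu\ge1$, condition (ii) makes $\omega_f$ bounded, and (F4) gives (iii).

Assume (iii), and take the data of Lemmas 3.7 and 3.8. Multiply $\Phi$ and all the $\tau_c$ by one constant so that
$$\Phi-\tau_c\ge2K_1w_c\quad\text{on }\operatorname{int}C\setminus Q_c. \tag{18}$$
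For $x\in\operatorname{int}C$, define
$$h(x)=\sup\{\tau_c(x)+h_c(x):c\in\operatorname{int}C,\ x\in Q_c\}. \tag{19}$$
This function is definable. Taking $c=x$ for the lower bound and using (11) for the upper bound, we get
$$0\le h-\Phi\lesssim r^{\alpha^2\beta}. \tag{20}$$

We claim that $h$ and $f+h$ are convex near each $x_0\in\operatorname{int}C$. Call $c$ *active at $x$* if $x\in Q_c$ and $\tau_c(x)+h_c(x)\ge\Phi(x)$. Only active centers matter in (19), and they satisfy
$$0\le\Phi(x)-\tau_c(x)\le K_1w_c. \tag{21}$$

Let $x$ range over a compact ball around $x_0$ in $\operatorname{int}C$. By (11), the numbers $w_c$ of the active centers are bounded away from zero. The slopes of their functions $\tau_c$ are bounded, by (21), the inequality $\tau_c\le\Phi$ and the boundedness of $\Phi$. Also, $\Phi$ is Lipschitz on the ball.

Hence there is a smaller ball $B_0$ around $x_0$ with the following property: if $c$ is active at some point of $B_0$, then $\Phi-\tau_c<2K_1w_c$ throughout $B_0$. By (18), $B_0\subset Q_c$ for all these centers. On $B_0$, therefore, $h$ and $f+h$ are the suprema of $\tau_c+h_c$ and $\tau_c+f+h_c$ over one fixed set of centers. This proves the claim.

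Thus $h$ and $f+h$ are convex on $\operatorname{int}C$, and $h$ is bounded. The lower semicontinuous hull of $h$ is finite, convex and definable on $C$. It is continuous off $\Sigma$ by (P) and (F5). It is continuous at $\Sigma$, since $h$ tends to $0$ there by (20). By continuity, $f+h$ is convex on $C$. Adding $\|x\|^2$ to $h$ and to $f+h$ gives (iv). □

**Remark 3.1** Under (ii), extend the components in (iv) by $+\infty$. Minimizing $f$ over $C$ is then a standard DC program in the sense of [2], with strongly convex subanalytic components. The components of its dual are subanalytic and have Lipschitz gradients [2, Proposition 2.1]. The primal components need not have the smoothness required in [2, Theorem 3.4], so we make no claim about the convergence of DCA for this decomposition.

## 4 Applications to Trust Regions and Polyhedral Constraints

In this section, "DC" means a difference of two continuous convex functions on the given body.

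### 4.1 Trust Regions

On $B$, put $\delta(x)=1-\|x\|^2$, and let $\nabla_{\!\top}f(x)$ be the component of $\nabla f(x)$ orthogonal to $x$.

**Corollary 4.1** *A continuous subanalytic function $f$ on $B$ is DC if and only if it is locally Lipschitz in the interior and, along its points of differentiability,*
$$\delta\,\|\nabla f\|+\sqrt\delta\,\|\nabla_{\!\top}f\|\to0\quad\text{as }\delta\to0. \tag{22}$$

*Proof* We have $x\pm\xi\in B$ if and only if $\|\xi\|^2+2|\langle x,\xi\rangle|\le\delta$. For such $\xi$ and $\|x\|\ge1/2$, the quantity $|\langle\nabla f,\xi\rangle|$ is at most the left side of (22). Together with the local Lipschitz property, this gives Theorem 3.2(ii).

Conversely, a DC function is locally Lipschitz in the interior. To get (22), test (ii) with $\xi=\delta e/4$ for unit vectors $e$, and with $\xi=\sqrt\delta\,e$ for unit vectors $e\perp x$. □

**Example 4.1** Let $n\ge2$ and $f(x)=\|x-e_1\|^q$, with $q\in\,]0,1[$ rational. If $x\pm\xi\in B$, then $\|\xi\|^2\le2\|x-e_1\|$. Hence $|\langle\nabla f,\xi\rangle|\lesssim\|\xi\|^{2q-1}$.

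On the other hand, take $x=(1-s)e_1+se_2$ and $\xi=\frac12\sqrt s\,e_2$, with $s>0$ small. Then $x\pm\xi\in B$, and $\langle\nabla f,\xi\rangle$ is a positive constant times $s^{q-1/2}$. So $f$ is DC on $B$ exactly when $q>1/2$.

### 4.2 Polyhedral Constraints

On a polytope, finite lower semicontinuous convex functions are continuous by (F5). Our notion of DC function there agrees with that of [2].

**Corollary 4.2** *Let $C$ be a full-dimensional polytope with facet inequalities $\lambda_j\ge0$. A continuous subanalytic function $f$ on $C$ is DC if and only if, for some $K$ and $\beta\in\,]0,1]$,*
$$|f(x)-f(y)|\le K\sum_j|\lambda_j(x)^\beta-\lambda_j(y)^\beta|\qquad(x,y\in C). \tag{23}$$

*Proof* If $x\pm\xi\in C$, then $|\langle a_j,\xi\rangle|\le\lambda_j(x)$. Differentiating (23) therefore gives $|\langle\nabla f,\xi\rangle|\lesssim\|\xi\|^\beta$, and Theorem 3.2 applies.

Conversely, assume Theorem 3.2(iii). Use the decomposition of $\xi$ in Lemma 3.8 with $k=m$. Here $\eta=0$, because the normals span $\mathbb R^n$. The vectors used for (16) satisfy $x\pm\zeta\in P=C$. So (16) holds for every $j$, and integration gives (23). □

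### 4.3 Limits of the Criterion

Condition (ii) is necessary on every convex body. In each of the next examples it holds, but the function is not DC. The first shows that the planar result does not extend to all bodies in dimension three.

**Example 4.2** Let
$$C=\{(x,y,z):x^2\le y(1-|z|),\ 0\le y\le1,\ |z|\le1\}.$$
For $y>0$, the function $a=1-x^2/y$ is concave, and the first constraint reads $|z|\le a$. Put $f=\max(ya-|z|,0)/\sqrt a$ where $y,a>0$, and $f=0$ elsewhere. This function is semialgebraic. It is continuous because $0\le f\le y\sqrt a$.

If an interior point is the midpoint of a segment in $C$ with half-vector $\xi$, concavity gives $|\langle\nabla a,\xi\rangle|\le a$ and $|\xi_z|\le a$. Also $y|\langle\nabla a,\xi\rangle|\le3\|\xi\|$. Where $f>0$, it follows that
$$|\langle\nabla f,\xi\rangle|\le|\xi_y|+\frac{y|\langle\nabla a,\xi\rangle|+|\xi_z|}{\sqrt a}\lesssim\|\xi\|^{1/2}.$$

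Suppose that $f=g-h$ with $g,h$ continuous and convex. The concave kink of $f$ at $z=0$ forces the $z$-derivative of $h$ to jump there by at least $2/\sqrt a$. Hence
$$h(x,y,a)+h(x,y,-a)-2h(x,y,0)\ge2\sqrt a.$$
Let $y\to0$ with $a\in\,]0,1[$ fixed. The convex function $k=h(0,0,\cdot)$ then satisfies $k(a)+k(-a)-2k(0)\ge2\sqrt a$. This is impossible for small $a$, since $k$ is Lipschitz near $0$.

Theorem 3.2 covers intersections of balls and polytopes. It does not extend to all their products, although these have closed sets of extreme points.

**Example 4.3** Let $C=B\times[-1,1]$ with $B\subset\mathbb R^3$, and write its points as $(x,z)$. Put $\varrho=(x_1^2+x_2^2)^{1/2}$ and
$$f(x,z)=\max\{\min(\delta,\varrho^4-\delta)-|z-x_1/\varrho|,\ 0\},$$
with $f=0$ where $\varrho=0$. This function is semialgebraic, and it is continuous because $0\le f\le\varrho^4$.

Where $f>0$, every $\xi$ allowed in (1) satisfies $\|\xi_x\|\le\sqrt\delta\le\varrho^2$. Hence
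$$|\langle\nabla f,\xi\rangle|\lesssim\|\xi\|+\|\xi_x\|/\varrho\lesssim\|\xi\|^{1/2}.$$

Suppose that $f=g-h$ with $g,h$ continuous and convex. Fix $a\in\,]-1,1[$, and let $x\to e_3$ with $x_1/\varrho=a$ and $\delta=\varrho^4/2$. The kink of $f(x,\cdot)$ at $a$ gives
$$h(x,a+s)+h(x,a-s)-2h(x,a)\ge2s\qquad(0<s\le1-|a|).$$
In the limit, the convex function $h(e_3,\cdot)$ is nondifferentiable at every $a$, which is impossible.

The last example shows that the Łojasiewicz inequality is essential. The theorem does not extend to arbitrary o-minimal structures.

**Example 4.4** On the triangle $C=\{x,y\ge0,\ x+y\le1/2\}$, put $s=x+y$ and
$$f=\frac{|x-y|}{s\,|\log s|},\qquad f(0,0)=0.$$
This function is continuous and definable in the real exponential field. We have $\|\nabla f\|\lesssim1/(s|\log s|)$, and $\|\xi\|\le s$ in (1). So $\omega_f(t)\to0$.

Suppose that $f=g-h$ with $g,h$ bounded and convex, and put $k(r)=g(r,r)$. For $0<r\le1/8$, the points $(r,r)+e_i/4$ lie in $C$. Hence every subgradient $p$ of $g$ at $(r,r)$ satisfies $p_1,p_2\le K$, for a constant $K$. For almost every $r$, it also satisfies $p_1+p_2=k'(r)$, so that $p_i\in[k'(r)-K,K]$.

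Across the diagonal, the derivative of $g$ in the direction $(1,-1)$ jumps by at least as much as that of $f$. Therefore
$$\frac{2}{r\,|\log2r|}\le2\,(2K-k'(r)).$$
The right side is integrable near $0$ and the left side is not, a contradiction.

## 5 Conclusions

On a subanalytic convex body that is polyhedral near its non-extreme points, a first-order condition decides whether a continuous subanalytic function is a difference of continuous convex functions. When it is, the components can be chosen subanalytic. On a ball, the condition limits the normal and tangential growth of the gradient. On a polytope, it says that the function is Lipschitz in a power of the slacks.

Two questions remain open. Examples 4.2 and 4.3 show that general convex bodies need a further condition, which we have not identified. On curved domains, we have also not characterized the larger class obtained by allowing lower semicontinuous components that are discontinuous at the boundary.
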